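# The Price of Pseudo-Tokens in Translation Equivariant Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-tokens allow a transformer neural process to replace $N$ observations with $M\ll N$ summaries. In translation equivariant models, each summary has a pseudo-location, which a network computes from the data. Ashman et al. (2024) suspected that their scheme for placing these locations can always be defeated by some data set, and reported that $M$ has to grow with $N$. We show that neither problem is specific to their architecture, and we determine the exact cost.

A continuous, permutation invariant placement rule in $\mathbb R^D$ that stays within a finite factor of the best $k$ locations exists for all $N$ if and only if
$$M\ \ge\ D\,(2^{k-1}-1)+1 .$$
Without continuity, $k$ pseudo-locations suffice. The rule attaining the bound is Lipschitz and translation equivariant. At finite resolution, a rule with a fixed Lipschitz constant needs almost as many pseudo-locations as a grid, even on data occupying logarithmically many cells. Finally, wherever its pseudo-tokens sit, a non-trivial continuous network that is translation equivariant and has a finite receptive field cannot have a bottleneck.

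## 1 Introduction

Attention over $N$ tokens costs $\mathcal O(N^2)$ operations. The set transformer (Lee et al., 2019), the perceiver (Jaegle et al., 2021) and slot attention (Locatello et al., 2020) reduce this to $\mathcal O(MN)$ by routing information through $M$ pseudo-tokens.

Neural processes (NPs; Garnelo et al., 2018) map a context set to predictions at target inputs, and transformers are among their most effective encoders (Nguyen & Grover, 2022). For spatial data, one also wants translation equivariance. The convolutional conditional NP (ConvCNP; Gordon et al., 2020) obtains it with a grid, whose size is exponential in the input dimension. The translation equivariant pseudo-token transformer NP (TE-PT-TNP) of Ashman et al. (2024) instead lets a small number of pseudo-locations move to wherever the data are. Its cost could therefore, in principle, depend on the complexity of the data rather than on their number or on the size of the domain.

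Ashman et al. raise two doubts. They give a two-cluster example on which their initial pseudo-locations miss the data, and suspect that no choice of weights avoids all such examples. They also list the growth of $M$ with $N$ as a main limitation. We ask whether any network can do better. We make three contributions.

1. We find the exact number of pseudo-locations that a continuous rule needs in order to compete with the best $k$ locations (Theorem 3.1). It is exponential in $k$, and remains so under randomisation.
2. We show that the obstruction persists at finite resolution and on average, and quantify the trade-off between $M$ and the sensitivity of the rule (Theorem 3.2).
3. We show that translation equivariance and a finite receptive field, the properties from which Ashman et al. derive spatial generalisation, rule out compression (Theorem 4.1).

## 2 Background

Inputs lie in $\mathbb R^D$, with the maximum norm $\|\cdot\|$, and $[n]=\{1,\dots,n\}$. The *locations* of $X=(x_1,\dots,x_N)\in(\mathbb R^D)^N$ are its distinct entries. The *multiplicity* of a location is the number of times it occurs. We write $d_H$ for the Hausdorff distance between non-empty finite sets.

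### 2.1 Pseudo-Token Neural Processes

A TE-PT-TNP holds $M$ pseudo-tokens $u_m\in\mathbb R^{D_z}$, with pseudo-locations initialised as
$$v_m=v_m^0+\sum_{n=1}^N\psi(u_m,z_n)\,x_n,\qquad \sum_{n=1}^N\psi(u_m,z_n)=1,$$
where $z_n$ embeds the $n$th output. Each of its $L$ layers then updates the pseudo-tokens and moves the pseudo-locations using attention. Targets access the context through the pseudo-tokens.

The initialisation alone is easy to defeat: when all outputs agree, it returns fixed offsets from the centroid. The substantive question is whether the later layers, or a different network, can repair it.

### 2.2 Placement Rules

A *placement rule* is a map $V=(v_1,\dots,v_M)\colon(\mathbb R^D)^N\to(\mathbb R^D)^M$. It is

- *permutation invariant* if reordering $X$ leaves every $v_m$ unchanged;
- *translation equivariant* if $v_m(X+\tau)=v_m(X)+\tau$;
- *$\Lambda$-Lipschitz* if $\|v_m(X)-v_m(X')\|\le\Lambda\max_n\|x_n-x_n'\|$.

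With the outputs fixed, the pseudo-locations at any layer of a TE-PT-TNP form a continuous placement rule. It is permutation invariant when the outputs are equal.

We measure a placement by how far it leaves the data from a pseudo-location:
$$\operatorname{cost}(X,V)=\max_n\min_m\|x_n-v_m\|,\qquad \operatorname{OPT}_k(X)=\min_{C\in(\mathbb R^D)^k}\operatorname{cost}(X,C).$$
A rule is *$k$-competitive* if there is a finite $\kappa$ such that $\operatorname{cost}(X,V(X))\le\kappa\operatorname{OPT}_k(X)$ for all $X$. If a rule is not $k$-competitive, then on some data sets with $k$ clusters it misses a cluster by an arbitrarily large multiple of the cluster radius. Farthest-point sampling, which is discontinuous, is $k$-competitive with $M=k$ and $\kappa=2$ (Gonzalez, 1985).

## 3 The Number of Pseudo-Locations

Define
$$M_k=D\,(2^{k-1}-1)+1 .$$

**Theorem 3.1.** *Let $k,D\ge1$.*

1. *If $2^{k-1}$ divides $N$, then every continuous, permutation invariant, $k$-competitive rule has $M\ge M_k$.*
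2. *There is a $\Lambda=\Lambda(k,D)$ such that, for every $N$, some $\Lambda$-Lipschitz, permutation invariant and translation equivariant rule with $M=M_k$ is $k$-competitive with $\kappa=1+\Lambda$. For every $j\le k$, its first $M_j$ pseudo-locations are $j$-competitive with the same $\kappa$.*
3. *Let $N\ge2^{k-1}$, and let $V$ be a random rule whose realisations are continuous but need not be permutation invariant. Suppose that, for every $X$ with at most $k$ locations, its cost is zero with probability at least $p$. Then $M\ge p\,2^{k-1}$.*

See Appendix A for the proofs of (1) and (3), and Appendix B for the proof of (2).

The theorem confirms the suspicion of Ashman et al. for every $\psi$, every depth and every continuous replacement of their architecture, whenever $M<M_k$. It also explains why $M$ must grow with $N$. For $N=2^{k-1}$, competing with only $\log_2N+1$ locations takes $D(N-1)+1\ge N$ pseudo-tokens.

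The lower bounds use only that the cost vanishes exactly when every location is a pseudo-location. They therefore also hold for the $k$-means and $k$-median costs, and for the Nyström residual of inducing points under a strictly positive definite kernel. In particular, a continuous network with subexponentially many slots cannot reproduce the guarantee of $k$-means++ (Arthur & Vassilvitskii, 2007), even with randomly initialised slots. The failure is not confined to repeated inputs, since $\operatorname{cost}>\kappa\operatorname{OPT}_k$ is an open condition on $X$.

Intuitively, a cluster may split in two under an arbitrarily small perturbation. A continuous rule must already hold, at that cluster, everything that both halves will need. Because the halves are indistinguishable, the Borsuk–Ulam theorem forces $D-1$ further pseudo-locations. This gives $M_k=2M_{k-1}+D-1$.

For $D=1$, a matching rule is simple. Fold the data about the midpoint of the two extreme locations, which merges those two. Solve the folded problem with $M_{k-1}$ pseudo-locations, and output each of them together with its mirror image. In higher dimensions, we construct the rule on a compactification of the space of configurations that records all scales at once.

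### 3.1 Finite Resolution

In an application it may be enough to come within a lengthscale $r$ of the data. The number of pseudo-locations then depends on how sensitive the rule is allowed to be.

**Theorem 3.2.**

1. *Let $\Lambda\ge1$, and let $b\ge2$ and $h\ge1$ be integers. Put*
$$B=b^D,\qquad N=B^h,\qquad k=1+h(B-1),\qquad r=(7\Lambda b)^{-h}.$$
*There is a random $X\in([0,1]^D)^N$ with $k$ locations such that every $\Lambda$-Lipschitz rule satisfies*
$$\mathbb P\big(\operatorname{cost}(X,V(X))\le r\big)\le M/N .$$
*Moreover, the expected number of locations within distance $r$ of a pseudo-location is at most $B(\log_BM+2)$.*
2. *Let $k,h\ge1$, $r\in(0,1)$ and $K=Dk+1$. For every $N$, there is a permutation invariant, translation equivariant, $9Kr^{-1/h}$-Lipschitz rule with $M=(kK)^h$ whose cost is at most $r$ whenever $X$ has at most $k$ locations and diameter at most $1$.*

See Appendix C for the proof. The distribution in (1) does not depend on the rule, so the bound also holds for random rules and for rules trained on that distribution.

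Fix $\Lambda$ and $\varepsilon>0$, take $b\ge(7\Lambda)^{1/\varepsilon}$, and let $h$ grow. The data then have only $\mathcal O(\log(1/r))$ locations, but covering them requires
$$M\ \ge\ N\ \ge\ r^{-D(1-\varepsilon)} .$$
This is the number of datapoints, and nearly the size $r^{-D}$ of a ConvCNP grid.

Part (2) shows how to escape. With $h=1$, $\mathcal O(Dk^2)$ pseudo-locations suffice, provided they may cross the whole domain when the data move by a fraction of a lengthscale.

The two parts match up to a constant in the exponent. Fix $D$, let $k$ be large, and suppose that $\Lambda\ge(9K)^2$ and that $H=\log(1/r)/\log\Lambda$ lies in $[2,\sqrt k]$. Apply (1) with $b=\lfloor k^{1/(2D)}\rfloor$ and $h=\lfloor H/2\rfloor$, and (2) with $h=\lceil2H\rceil$. The least $M$ that works for all $N$ is then $k^{\Theta(H)}$.

## 4 Pseudo-Tokens and Finite Receptive Fields

A decoder might make use of distant pseudo-tokens, so we now drop all assumptions about where they sit. We consider instead a model that is translation equivariant and has a finite receptive field.

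Place the context on a regular grid, identified with $\mathbb Z^D$, with outputs $y_x\in(0,1)$. Away from the boundary, the predictive mean at $x$ is $f(y_{x+W})$, for one finite window $W$ and one function $f$.

Call a map *tame* if it is $C^1$ or definable in an o-minimal expansion of the real field. Finite networks built from arithmetic, ReLU, softmax, layer normalisation, maxima and sorting are tame (Wilkie, 1996).

**Theorem 4.1.** *Let $W,Q\subset\mathbb Z^D$ be finite and non-empty. Let $f\colon(0,1)^W\to\mathbb R$ be continuous and tame, with $c\mapsto f(c,\dots,c)$ non-constant. Then the image of*
$$F(y)=\big(f(y_{x+W})\big)_{x\in Q}$$
*has non-empty interior in $\mathbb R^Q$. Consequently, if $F=d\circ e$ for an arbitrary encoder $e$ into $\mathbb R^s$ and a tame decoder $d$, then $s\ge|Q|$.*

See Appendix D for the proof.

In a pseudo-token model, the targets see at most $s=LM(D_z+D)$ numbers. If $N$ context points fill a box that is large relative to the receptive field, then
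$$LM(D_z+D)\ \ge\ (1-o(1))\,N .$$
At fixed depth and width, the $\mathcal O(MN)$ cost is therefore quadratic. The theorem applies equally to strided and adaptively subsampled convolutional networks.

Equivariance, locality and continuity are all needed. Block averages compress but are not equivariant. The global mean compresses but is not local. Thresholded outputs take finitely many values but are not continuous.

## 5 Related Work

**Neural processes and set functions.** Young (2026) compares the representational capacity of several NP families. Wagstaff et al. (2022) and Syed et al. (2026) use the Borsuk–Ulam theorem to bound the latent dimension that pooling architectures need for universality. Those bounds concern general data sets, whereas Theorem 3.1 shows that data with very few locations already defeat compression. Zhang et al. (2020) and Hayes et al. (2023) show that writing $k$ unordered points into $k$ ordered slots is discontinuous, which is known as the responsibility problem.

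**Stable clustering.** The closest earlier result is due to Durocher (2006): for $k\ge3$, no $k$ centres of bounded velocity can maintain a bounded approximation to the $k$-centre of moving points. Van der Hoog et al. (2018) show that a factor of two is achievable in the plane if the centres may move arbitrarily fast and depend on the history of the data. An NP has no such history. We know of no earlier result determining how many additional centres restore a finite ratio. Burkhardt et al. (2024) find an exponential blow-up when a clustering algorithm sees only rankings of distances. Their hard instance, like ours in Theorem 3.2, follows a random path in a tree, but their obstruction is missing information rather than continuity.

| Type of rule | Locations needed to be $k$-competitive | Source |
|---|---|---|
| Discontinuous | $k$ | Gonzalez (1985) |
| Continuous, with history ($D=2$) | $k$ | van der Hoog et al. (2018) |
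| Continuous, random, success probability $p$ | at least $p\,2^{k-1}$ | Theorem 3.1 |
| Continuous or Lipschitz, permutation invariant | exactly $D(2^{k-1}-1)+1$ | Theorem 3.1 |

**Equivariant downsampling.** Blurring before subsampling gives approximate equivariance (Zhang, 2019). Adaptive polyphase sampling gives exact equivariance through a global, discontinuous choice (Chaman & Dokmanić, 2021). Theorem 4.1 shows that some such concession is necessary. Its use of Ramsey's theorem is borrowed from the theory of local algorithms (Naor & Stockmeyer, 1995).

## 6 Conclusion

We have determined how many pseudo-locations a continuous network needs in order to follow $k$ clusters, and shown that an exactly equivariant local model cannot compress its context. The results have three limitations:

1. The hard data sets for Theorems 3.1 and 3.2 have structure at many scales, so the results are consistent with good performance on roughly uniform inputs.
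2. For $D\ge2$, the constant $\Lambda(k,D)$ comes from a compactness argument and is not explicit.
3. Theorem 4.1 concerns exact equivariance, and gives no bound for approximately equivariant models.

## A Proof of the Lower Bounds in Theorem 3.1

Let $\nu(X,x)$ be the number of indices $m$ with $v_m(X)=x$.

*Proof of (1).* We prove the following claim by induction on $t\in[k]$:

> If $X$ has at most $k-t+1$ locations, and $x$ is a location whose multiplicity is divisible by $2^{t-1}$, then $\nu(X,x)\ge M_t$.

Taking $t=k$ and all inputs equal then gives $M\ge M_k$.

For $t=1$ we have $\operatorname{OPT}_k(X)=0$, so every location is a pseudo-location.

Let $t\ge2$ and $T=\{m:v_m(X)=x\}$. For $\theta$ in the Euclidean unit sphere $S^{D-1}$, form $X_\theta$ by moving a fixed half of the copies of $x$ to $x+\epsilon\theta$ and the other half to $x-\epsilon\theta$. By continuity, we can choose $\epsilon>0$ so small that, for all $\theta$, the points $x\pm\epsilon\theta$ differ from the other locations of $X$ and from every $v_m(X_\theta)$ with $m\notin T$.

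The claim for $t-1$ applies to both new locations. Each therefore holds at least $M_{t-1}$ pseudo-locations, all with indices in $T$. Hence, at every $\theta$, at least $2M_{t-1}$ of the functions
$$\phi_m(\theta)=\langle v_m(X_\theta)-x,\ \theta\rangle,\qquad m\in T,$$
are non-zero.

Since $X_{-\theta}$ is a permutation of $X_\theta$, each $\phi_m$ is odd. By the Borsuk–Ulam theorem, any family of at most $D-1$ continuous odd functions on $S^{D-1}$ has a common zero. Therefore $|T|-\min(|T|,D-1)\ge2M_{t-1}$, which gives $|T|\ge2M_{t-1}+D-1=M_t$. ∎

*Proof of (3).* We show that $\mathbb E\,\nu(X,x)\ge p\,2^{t-1}$ whenever $X$ has at most $k-t+1$ locations and $x$ has multiplicity at least $2^{t-1}$. The case $t=1$ is the hypothesis.

For $t\ge2$, fix $\theta\neq0$ and divide the copies of $x$ into two groups of size at least $2^{t-2}$. Form $X_i$ by moving the groups to $x\pm\theta/i$. For each realisation of $V$, continuity gives
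$$\nu(X,x)\ \ge\ \nu(X_i,x+\theta/i)+\nu(X_i,x-\theta/i)$$
for all large $i$. The counts are bounded by $M$, so the reverse Fatou lemma and the induction hypothesis give $\mathbb E\,\nu(X,x)\ge2p\,2^{t-2}$. Now take $t=k$ and all inputs equal. ∎

## B Proof of the Upper Bound in Theorem 3.1

We give each point $x$ of each set $C$ with $|C|\le k$ a *colour*, which is the index of the pseudo-location responsible for it. We need points of equal colour to depend on $C$ in a Lipschitz way. The following version of McShane's (1934) extension theorem then supplies the rule.

**Lemma B.1.** *Let $\mathcal A$ be a translation invariant family of non-empty finite subsets of $\mathbb R^D$. Let $g\colon\mathcal A\to\mathbb R^D$ be translation equivariant and $\Lambda$-Lipschitz for $d_H$, with $\Lambda\ge1$. Then $g$ extends to all non-empty finite sets with the same two properties.*

*Proof.* If $\mathcal A$ is empty, use the coordinatewise minimum. Otherwise, define the $i$th coordinate of the extension at $S$ as $\inf_{C\in\mathcal A}\big(g(C)_i+\Lambda d_H(S,C)\big)$. By the triangle inequality, this is finite, is $\Lambda$-Lipschitz and agrees with $g$ on $\mathcal A$. Translating $S$ and $C$ together shows equivariance. ∎

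### B.1 Configurations at All Scales

We use the Fulton–MacPherson operad. Let $I$ be a finite label set. For $S\subseteq I$ with $|S|\ge2$, let $\mathbb S_S$ be the sphere of non-constant maps $S\to\mathbb R^D$, modulo translations and positive dilations. A configuration of distinct points labelled by $I$ has a *shape* in every $\mathbb S_S$. Let $\mathcal F(I)$ be the closure of the set of these families of shapes in $\prod_S\mathbb S_S$. For $|I|=1$, it is a point.

For $a\in I$ and a label set $J$ disjoint from $I$, there is a continuous substitution map
$$\circ_a\colon\mathcal F(I)\times\mathcal F(J)\to\mathcal F\big((I\setminus\{a\})\cup J\big),$$
which replaces $a$ with an infinitesimal cluster. If $S\subseteq J$, the shape of $S$ in $T\circ_aT'$ is its shape in $T'$. Otherwise, it is read from $T$ with all labels in $J$ placed at $a$.

We use the following standard facts (Getzler & Jones, 1994; Salvatore, 1999, Propositions 2.2, 2.4 and 2.5; Sinha, 2004).

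- **(F1)** For $|I|=j\ge2$, $\mathcal F(I)$ is a compact smooth manifold with corners, of dimension $d_j=D(j-1)-1$. Its interior consists of the configurations of distinct points. Permutations of $I$ act smoothly and freely.
- **(F2)** Substitution is associative and commutes with relabelling. Each boundary point is obtained in exactly one way by substituting, along a rooted tree, interior points with between $2$ and $j-1$ labels. The boundary is the union of the images of the substitution maps in which both factors have at least two labels.

### B.2 Allocating Colours

Each point of a configuration may turn out to be a cluster, so it needs a whole list of colours. Define
$$g_j(\alpha)=2^{j-1}(\alpha+D-1)-(D-1).$$
This is increasing in $j$ and $\alpha$. It satisfies $g_i\circ g_j=g_{i+j-1}$ and $g_j(M_t)=M_{t+j-1}$.

Let $|I|=j\le k$. An *allocation* on $I$ is a family of probability vectors $p_{a,\alpha}$ on $[M_k]$, indexed by $a\in I$ and $\alpha\in[M_{k-j+1}]$, such that

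- $p_{a,\alpha}$ is supported in $[g_j(\alpha)]$, and
- different vectors have disjoint supports.

Let $\mathcal P(I)$ be the space of allocations. For $|I|=1$, the only allocation is $p_{a,\alpha}=\delta_\alpha$.

Allocations can also be substituted. Let $p\in\mathcal P(I)$ and $q\in\mathcal P(J)$, with $|I|=j$, $|J|=i$ and $i+j-1\le k$. For $\alpha\le M_{k-i-j+2}$, set
$$(p\circ_aq)_{b,\alpha}=\begin{cases}p_{b,\alpha},&b\in I\setminus\{a\},\\[2pt] \sum_\gamma q_{b,\alpha}(\gamma)\,p_{a,\gamma},&b\in J.\end{cases}$$
The sum involves only $\gamma\le g_i(\alpha)\le M_{k-j+1}$, so it is well defined. Its support lies in $[g_j(g_i(\alpha))]=[g_{i+j-1}(\alpha)]$. Different vectors of $p\circ_aq$ mix disjoint families of vectors of $p$, so their supports are disjoint. Thus $p\circ_aq$ is an allocation.

This operation is multiplication of stochastic matrices, followed by the deletion of some rows. It is therefore continuous and associative, substitutions at different labels commute, and it commutes with relabelling.

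**Lemma B.2.** *For $2\le|I|=j\le k$, the space $\mathcal P(I)$ is non-empty and $(d_j-1)$-connected.*

This is a variant, with nested lists of allowed colours, of the connectivity of deleted products (Bárány et al., 1981).

*Proof.* Write $d=d_j$. Since $2^{j-1}-j\ge j-2$ and $2^{j-1}-1\ge j-1$,
$$g_j(\alpha)=2^{j-1}\alpha+(D-1)(2^{j-1}-1)\ \ge\ j\alpha+(j-2)+(D-1)(j-1)=j\alpha+d .$$
List the indices $(a,\alpha)$ with $\alpha$ non-decreasing. The $s$th vector may then use the colours in some $[L_s]$ with $L_s\ge s+d$.

Let $Z_s$ be the space of choices of the first $s$ vectors that satisfy the two conditions, with $Z_0$ a point. It is a subcomplex of a product of simplices. The cell with supports $A_1,\dots,A_s$ has dimension $\sum_i|A_i|-s$.

Suppose that $Z_{s-1}$ is non-empty and $(d-1)$-connected. The image $Z'$ of the projection $Z_s\to Z_{s-1}$ is the subcomplex on which some colour in $[L_s]$ is unused. A cell of dimension at most $d$ uses at most $s-1+d<L_s$ colours. Hence $Z'$ contains the $d$-skeleton of $Z_{s-1}$, so it is also non-empty and $(d-1)$-connected.

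Every fibre of $Z_s\to Z'$ is a simplex. A surjection of compact polyhedra whose fibres are contractible polyhedra is a weak homotopy equivalence (Smale, 1957). So $Z_s$ is non-empty and $(d-1)$-connected, which completes the induction. ∎

**Lemma B.3.** *For $1\le|I|\le k$, there are continuous maps $w\colon\mathcal F(I)\to\mathcal P(I)$ that commute with relabelling and satisfy $w(T\circ_aT')=w(T)\circ_aw(T')$.*

*Proof.* We use induction on $j=|I|$. For $j=1$, both spaces are points.

For $j\ge2$, write a boundary point of $\mathcal F(I)$ as in (F2), and define $w$ there by making the same substitutions among the corresponding allocations. This commutes with relabelling. By associativity and the induction hypothesis, it satisfies the required identity.

The identity shows that $w$ is continuous on the image of each substitution map, because a continuous surjection of compact Hausdorff spaces is a quotient map. These finitely many closed images cover the boundary, so $w$ is continuous on the boundary.

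By (F1), the quotient of $\mathcal F(I)$ by permutations is a compact manifold with corners of dimension $d_j$. Triangulate it with its boundary as a subcomplex, and lift the triangulation. Permutations then act freely on the simplices. Extend $w$ over the simplices outside the boundary in order of dimension. On one simplex of each orbit, an extension exists by Lemma B.2. On the rest of the orbit, define it by relabelling. ∎

### B.3 From Colours to Pseudo-Locations

Let $C\subset\mathbb R^D$ have between $1$ and $k$ points. Regard it as an element of $\mathcal F(C)$, labelled by itself. For $x\in C$, define $\chi(C,x)$ to be the smallest colour of maximal probability under $w(C)_{x,1}$.

This colour has probability at least $1/M_k$, and is at most $g_{|C|}(1)=M_{|C|}$. It is unchanged by translations and positive dilations.

**Lemma B.4.** *There is a $\Lambda\ge1$ such that $\chi(C,x)=\chi(C',x')$ implies $\|x-x'\|\le\Lambda\,d_H(C,C')$.*

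*Proof.* Suppose not. After dilating and passing to a subsequence, there are pairs $(C_n,x_n)$ and $(C_n',x_n')$, all of one colour $\beta$, with
$$\|x_n-x_n'\|=1,\qquad d_H(C_n,C_n')\to0 .$$
Pass to a further subsequence on which $C_n$ and $C_n'$ have fixed disjoint label sets, $x_n$ and $x_n'$ have fixed labels, and the distance between any two labelled points converges in $[0,\infty]$.

Call two labels equivalent if their distance tends to zero, and let $I$ be the set of classes. Since $d_H(C_n,C_n')\to0$, every class contains labels from both configurations. The labels of $x_n$ and $x_n'$ lie in different classes, $a$ and $a'$.

Choose one representative of each class. By compactness, we may assume that the configurations of representatives converge to some $T\in\mathcal F(I)$. We may also assume that the parts of $C_n$ and $C_n'$ in each class $c$ converge, to $T_c$ and $T_c'$.

Consider a set of labels that meets at least two classes. Its diameter is bounded below, and each of its points is within $o(1)$ of its representative. Its limiting shape is therefore read from $T$. It follows that $C_n$ converges to the result of substituting $T_c$ into $T$ at every $c\in I$. Likewise, $C_n'$ converges to the result of substituting the $T_c'$ into the *same* $T$.

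By Lemma B.3, $w(C_n)_{x_n,1}$ converges to a mixture of the vectors $w(T)_{a,\gamma}$, and $w(C_n')_{x_n',1}$ converges to a mixture of the vectors $w(T)_{a',\gamma}$. Since $a\ne a'$, these limits have disjoint supports. But both give $\beta$ probability at least $1/M_k$, which is a contradiction. ∎

*Proof of Theorem 3.1(2).* For $m\in[M_k]$, let $\mathcal A_m$ be the family of sets $C$ that have a point of colour $m$. By Lemma B.4, that point is unique and is a $\Lambda$-Lipschitz, translation equivariant function of $C$. Extend this function by Lemma B.1, and let $v_m(X)$ be its value on the set $S$ of locations of $X$.

This rule is permutation invariant, translation equivariant and $\Lambda$-Lipschitz. If $|C|\le j\le k$, then every point of $C$ is among $v_1(C),\dots,v_{M_j}(C)$.

Given $X$, take an optimal set of $j$ centres and discard those that are not nearest to any input. The remaining set $C$ has $d_H(S,C)\le\operatorname{OPT}_j(X)$. Each input is within $\operatorname{OPT}_j(X)$ of some $v_m(C)$ with $m\le M_j$, and $\|v_m(C)-v_m(X)\|\le\Lambda\operatorname{OPT}_j(X)$. The first $M_j$ pseudo-locations therefore have cost at most $(1+\Lambda)\operatorname{OPT}_j(X)$. ∎

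## C Proof of Theorem 3.2

*Proof of (1).* Put $\ell_i=(7\Lambda b)^{-i}$ and $\rho_i=3\Lambda\ell_i$. In $X_0$, all inputs sit at $a_0=0$.

At step $i=0,\dots,h-1$, form $X_{i+1}$ by dividing the $B^{h-i}$ inputs at $a_i$ equally among the $B$ *children*
$$a_i+(\ell_i/b)\,z,\qquad z\in\{0,\dots,b-1\}^D .$$
Then choose $a_{i+1}$ uniformly among the children. Let $X=X_h$. It has $1+h(B-1)$ locations, and it lies in $[0,1]^D$ because $(1-1/b)\sum_i\ell_i\le1$.

Let $n_i$ be the number of indices $m$ with $\|v_m(X_i)-a_i\|\le\rho_i$. If $v_m(X_{i+1})$ is within $\rho_{i+1}$ of a child of $a_i$, then
$$\|v_m(X_i)-a_i\|\le\Lambda\ell_i+\rho_{i+1}+\ell_i\le\rho_i .$$
The balls of radius $\rho_{i+1}=3\ell_i/(7b)$ around the children are disjoint. Together, they therefore contain at most $n_i$ of the pseudo-locations of $X_{i+1}$.

Since $a_{i+1}$ is chosen after $X_{i+1}$ is formed, $\mathbb E\,n_{i+1}\le\mathbb E\,n_i/B$. Hence $\mathbb E\,n_i\le M/B^i$. If the cost on $X$ is at most $r=\ell_h$, then $n_h\ge1$, which has probability at most $M/B^h$.

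For the second claim, consider a location of $X$ that was created at step $i$ and lies within $r$ of $v_m(X)$. Between $X_{i+1}$ and $X$, the inputs move by at most $2\ell_{i+1}$. So this location lies within $r+2\Lambda\ell_{i+1}\le\rho_{i+1}$ of $v_m(X_{i+1})$. There are therefore at most $\min(B,n_i)$ such locations, and the expected total is at most
$$\sum_{i\ge0}\min(B,M/B^i)\le B(\log_BM+2).\qquad∎$$

*Proof of (2).* We use shifted grids, as in Hochbaum & Maass (1985). Let $C$ have at most $k$ points and diameter at most $1$. Let $o(C)$ be its coordinatewise minimum, and write $\bar x=x-o(C)\in[0,1]^D$ and $\bar C=C-o(C)$. Put $r_l=r^{l/h}$.

For each level $l\in[h]$, consider the $K$ grids of side $r_l$ with offsets $(sr_l/K)(1,\dots,1)$, for $s\in[K]$. The points of $\bar C$ have at most $Dk$ coordinates in total. Each coordinate is at distance less than $r_l/(2K)$ from the cell boundaries of at most one of these grids. Some grid therefore keeps all points at least this far from its boundaries. Let $s_l$ be the first such offset.

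Colour $(C,x)$ by recording, at every level, both $s_l$ and the lexicographic rank of the cell of $\bar x$ among the occupied cells. There are at most $(kK)^h$ colours. Let $g(C,x)$ be $o(C)$ plus the centre of the level-$h$ cell of $\bar x$, so that $\|g(C,x)-x\|\le r/2$.

Suppose that $(C,x)$ and $(C',x')$ have the same colour, and put $\delta=d_H(C,C')$. Then $\|o(C)-o(C')\|\le\delta$ and $d_H(\bar C,\bar C')\le2\delta$. If $\delta<r_l/(4K)$, the two sets occupy the same cells at level $l$. Since the ranks agree, $\bar x$ and $\bar x'$ then share a cell.

If $\delta<r_h/(4K)$, it follows that $\|g(C,x)-g(C',x')\|\le\delta$. Otherwise, let $l\ge0$ be minimal with $\delta\ge r_{l+1}/(4K)$. Then $\|\bar x-\bar x'\|\le r_l$, so
$$\|g(C,x)-g(C',x')\|\le\delta+2r_l\le\big(1+8Kr^{-1/h}\big)\delta\le9Kr^{-1/h}\delta .$$
Thus each colour defines a translation equivariant, $9Kr^{-1/h}$-Lipschitz function of $C$. Extending these functions by Lemma B.1 gives the rule. ∎

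## D Proof of Theorem 4.1

We first find an open interval $J\subset(0,1)$ and a dense open set $O\subset J^W$ on which $f$ is $C^1$ with non-zero gradient.

If $f$ is $C^1$, choose $c$ at which the derivative of $c\mapsto f(c,\dots,c)$ is non-zero. Take a small interval $J$ around $c$, and let $O=J^W$.

If $f$ is definable, let $G$ be the set of points near which $f$ is constant. This set is open and definable, so it has finitely many components, and $f(G)$ is finite. Choose $c$ with $f(c,\dots,c)\notin f(G)$. By continuity, $J^W\cap G=\varnothing$ for a small interval $J$ around $c$. A definable function is $C^1$ on a dense open set (van den Dries, 1998, Chapter 7). Its gradient cannot vanish on a non-empty open subset of $J^W$, so $O$ exists.

Order $\mathbb Z^D$ lexicographically. This order is translation invariant, and it identifies $J^W$ with $J^{|W|}$. Colour each point of $O$ by the last $u\in W$ for which $\partial_uf\ne0$ at that point.

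For any $R$, we can choose $(t_1,\dots,t_R)\in J^R$ such that every subsequence of length $|W|$ lies in $O$, because this is a finite intersection of dense open conditions. For large $R$, Ramsey's theorem gives a subsequence of length $|Q+W|$ whose subsequences of length $|W|$ all have the same colour $u^*$. Write it onto $Q+W$ in lexicographic order, and call the result $y$.

Every window $y_{x+W}$ with $x\in Q$ is one of those subsequences. So $F$ is $C^1$ near $y$, and the last non-zero entry in row $x$ of its Jacobian at $y$ lies in column $x+u^*$. These columns are distinct, so the Jacobian has rank $|Q|$. By the submersion theorem, the image of $F$ contains an open set.

Finally, the image of a tame map defined on $\mathbb R^s$ has dimension at most $s$. If $F=d\circ e$, then the image of $d$ contains that of $F$, and so $s\ge|Q|$. ∎
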